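\documentclass[10pt,journal,compsoc]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}[thm]{Corollary}
\def\x{\mathbf{x}}
\def\w{\mathbf{w}}
\def\uu{\mathbf{u}}
\def\vv{\mathbf{v}}
\def\e{\mathbf{e}}
\def\E{\mathbb{E}}
\def\R{\mathbb{R}}
\def\U{\mathcal{U}}
\def\tO{\widetilde{O}}

\begin{document}
\title{Sparse Online Learning with Polylogarithmic Memory:\\ Fast Rates for Curved Losses on Oblivious Streams}
\author{Claude}
\date{Autonomous unpublished manuscript}

\IEEEtitleabstractindextext{%
\begin{abstract}
Sparse online learning is meant to save memory, and second-order online learning is meant to make the regret logarithmic in the length $T$ of the stream. We show that the two goals are compatible for curved losses on oblivious streams, that is, arbitrary streams fixed in advance. For a class of $n$ predictors and bounded exp-concave losses, we obtain expected regret $\widetilde O(1+n/M)$ with $M$ bits of memory, for every $M$ above a polylogarithmic threshold. For $M\le n$ and $T\ge n/M$ this is optimal up to logarithmic factors, already for the square loss. The best earlier bound known to us is $\widetilde O(\sqrt{nT/M})$. The same framework competes with bounded $k$-sparse weight vectors in dimension $d$, under bounded gradients, while storing $\widetilde O(k^2)$ numbers. Its regret is then polylogarithmic in $T$, with a factor $\binom dk$. If the losses are strongly convex and smooth on sparse vectors, with condition number $\kappa$, a coordinate-wise algorithm makes the dependence on $d$ linear and stores $\widetilde O(\kappa k^2)$ numbers. For finite classes and arbitrary bounded losses we also prove a small-loss bound, which we apply to imbalanced classification.
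\end{abstract}}
\maketitle

\section{Introduction}
Streams of text, web addresses and network traffic can have millions of features, of which only a few are useful. An algorithm for such a stream should have three properties:
\begin{itemize}
\item \textbf{small memory}: its state should scale with the number of useful features, and only logarithmically with the dimension;
\item \textbf{fast learning}: for a curved loss, such as the square or logistic loss, its regret should grow only polylogarithmically with the length $T$ of the stream;
\item \textbf{no statistical model}: its guarantee should hold when the data drift or arrive in bursts.
\end{itemize}

Wang, Wu, Zhao and Hoi~\cite{wang15} pursued these goals by combining a second-order update with soft thresholding. Their analysis leaves two gaps. First, the algorithm keeps a dense state in dimension $d$, of size $d^2$ in the full version and $d$ in the diagonal version. Second, its $O(\log T)$ bound for the hinge loss covers only comparators in an ellipsoid that shrinks as data arrive. Against a fixed comparator, logarithmic regret calls for a curved loss.

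For curved losses, any two of the three properties can be achieved. With a dense state, logarithmic regret is classical~\cite{vovk,hak}. With small memory, fast rates are known for independent samples from a sparse linear model~\cite{sd}. With small memory and no model, Peng and Rubinstein~\cite{pr} obtain regret of order $\sqrt T$. The difficulty in getting all three is that the best predictor may lead by a margin far below $\sqrt T$, earned at unknown times and at unknown speeds. Meanwhile, many other predictors may look better for a while.

In this paper we obtain all three properties on oblivious streams. Section 2 discusses earlier work. Section 3 presents the framework and its analysis, and Section 4 derives four algorithms from it. Section 5 proves a lower bound, and Section 6 states what remains open.

Our contributions are as follows:
\begin{itemize}
\item For $n$ predictors and bounded exp-concave losses, we determine the worst-case regret with $M$ bits. It is $\widetilde\Theta(\min\{T,n/M\})$ for $\mathrm{polylog}(nT)\le M\le n$ and a constant exp-concavity parameter (Theorems~\ref{thm:finite} and~\ref{thm:lower}).
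\item For bounded $k$-sparse comparators and exp-concave losses with bounded gradients, we obtain regret polylogarithmic in $T$ with $\tO(k^2)$ stored numbers. The regret has a factor $\binom dk$ in general (Theorem~\ref{thm:second}). Under restricted strong convexity and smoothness it is linear in $d$, and the memory grows by the condition number (Theorem~\ref{thm:diag}).
\item For finite classes and arbitrary bounded losses, we replace $T$ in the bound of~\cite{pr} by any known bound on the loss of the best predictor, up to an additive $\tO(1+n/M)$ (Theorem~\ref{thm:cost}).
\end{itemize}

\section{Related Work}
We review four lines of work and indicate which ideas we borrow.

\subsection{Online Learning with Limited Memory}
Srinivas et al.~\cite{swxz} initiated the study of memory bounds for prediction with $n$ experts. Peng and Zhang~\cite{pz} obtained sublinear regret in sublinear memory on oblivious streams. Peng and Rubinstein~\cite{pr} then achieved regret $\tO(\sqrt{nT/M})$, which is optimal for arbitrary bounded losses by~\cite{swxz}. They also showed that an adaptive adversary forces memory of about $\sqrt n$. Later work treats robustness when the best expert makes few mistakes~\cite{wzz} and sliding windows~\cite{bgwwz}. We know of no earlier result that exploits curvature on arbitrary streams in sublinear memory.

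From~\cite{pz,pr} we take the plan of keeping a small pool of sampled experts and improving one learner with another. Our rule for leaving the pool and its analysis are new. The rule uses Page's cumulative-sum statistic~\cite{page}, and it resembles the pruning of exponential histograms~\cite{dgim}.

\subsection{Sparse Online Learning}
Truncated gradient~\cite{llz}, forward-backward splitting~\cite{ds} and dual averaging~\cite{xiao} encourage sparse weights, but their regret bounds do not come with a sublinear bound on memory. Sketched classifiers~\cite{tai} save memory and recover large weights approximately. Gerchinovitz~\cite{ger} proves logarithmic regret against sparse vectors with unrestricted memory. For stochastic data, Shamir~\cite{shamir} and Steinhardt and Duchi~\cite{sd} show that a memory limit $M$ costs a factor of about $d/M$ in the sample size. Our lower bound adapts Shamir's argument.

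\subsection{Second-order Online Learning}
A function $f$ is $\eta$-exp-concave if $e^{-\eta f}$ is concave. For such losses, aggregation~\cite{vovk} and Online Newton Step~\cite{hak} have logarithmic regret. They store one number per expert and a full matrix, respectively. Faster~\cite{light} and sketched~\cite{luo} versions of Online Newton Step still store at least $d$ numbers. Our Lemmas~\ref{lem:mix} and~\ref{lem:interval} are versions of standard tools for regret on intervals~\cite{hw,hs,gll}. The outer loop in Section~\ref{sec:diag} follows online gradient boosting~\cite{bhkl,hu}.

\subsection{Cost-Sensitive Online Learning}
Cost-sensitive online algorithms~\cite{wzh,wang15} charge more for errors on the rare class. After the costs are normalized, the total loss is of the order of the number of rare examples. A regret bound of order $\sqrt T$ can then be vacuous, so a small-loss bound is needed.

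\section{Online Learning in Small Memory}
We first describe the framework for an abstract loss, and then bound its regret.

\subsection{General Framework}
Let $\ell_1,\dots,\ell_T$ be functions from a set of actions to $[0,1]$. They are fixed before the learner draws its random bits, and $T\ge2$ is known. In round $t$ the learner chooses a finitely supported distribution $\pi_t$ on actions. It then sees $\ell_t$ and pays the \emph{mix loss}
\[
\ell_t(\pi_t)=-\ln\E_{a\sim\pi_t}e^{-\ell_t(a)}\in[0,1].
\]
Note that $e^{-\ell_t(\pi)}$ is linear in $\pi$. \emph{Memory} means the state carried from one round to the next. The notation $\tO$ hides factors polylogarithmic in the parameters. Throughout, $L=\lceil\log_2T\rceil+1$.

\textbf{Mixing.} Suppose that the members of a pool enter and leave over time, and that each proposes a distribution in every round of its life. A member enters with weight $1$. The \emph{mixture} $\pi_t$ is the weighted average of the proposals. After the round, a member with proposal $\sigma$ and weight $v$ gets the integer weight $\lceil v\,e^{\ell_t(\pi_t)-\ell_t(\sigma)}\rceil$.

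\textbf{Agents.} An \emph{agent} is a deterministic online learner specified by a starting round and an \emph{index}, such as a set of features. Indices are drawn from a fixed distribution. An index is \emph{$\rho$-good} for an action $u$ if, for every starting round, the agent has regret at most $\rho\ge0$ against $u$ on every interval of its life.

\textbf{Trackers.} A \emph{tracker} looks for agents that beat a reference sequence of distributions $\sigma_1,\dots,\sigma_T$. It has a \emph{slot} $(t,q)$ whenever $0\le q<L$ and $2^q$ divides $t-1$. The agent of this slot starts in round $t$. Its \emph{probation} consists of the $2^{q+1}$ rounds beginning with $t$. Slots are ordered lexicographically, and later slots are called \emph{younger}. Algorithm~\ref{alg:tracker} counts the wins of each agent. After probation, an agent is removed as soon as a younger agent has half as many wins.

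\begin{algorithm}[htpb]
\caption{Tracker}\label{alg:tracker}
\begin{algorithmic}
\STATE \textbf{INPUT:} reference $(\sigma_t)$, threshold $c>0$.
\FOR{$t=1,\dots,T$}
\STATE for each slot $(t,q)$, start an agent with an independent random index, $C=0$ and $g=0$;
\STATE output the proposals of all live agents and receive $\ell_t$;
\FOR{each live agent, with proposal $\sigma$}
\STATE $C\leftarrow\max\{0,\lfloor T(C+\ell_t(\sigma_t)-\ell_t(\sigma))\rfloor/T\}$;
\STATE if $C\ge c$, record a \emph{win}: $g\leftarrow g+1$, $C\leftarrow0$;
\ENDFOR
\STATE simultaneously remove each agent that has completed its probation and either has $g=0$ or has a younger live agent with count at least $g/2$;
\ENDFOR
\end{algorithmic}
\end{algorithm}

The framework, Algorithm~\ref{alg:main}, stacks layers of trackers. Each layer uses the output of the previous layer as its reference. The integer $S\ge1$ controls the memory.

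\begin{algorithm}[htpb]
\caption{Layered Tracking}\label{alg:main}
\begin{algorithmic}
\STATE \textbf{INPUT:} $S$, $\rho$, a default action $a_0$.
\STATE \textbf{INITIALIZATION:} $H=\rho+\ln(8LST)$, $J=\lceil768\ln T\rceil$; give each layer $j\le J$ its own $S$ independent trackers with $c=3H$.
\FOR{$t=1,\dots,T$}
\STATE let $\pi_t^0$ be the point mass at $a_0$;
\FOR{$j=1,\dots,J$}
\STATE let $\pi_t^j$ be the mixture of $\pi_t^{j-1}$ and the live agents of layer $j$;
\ENDFOR
\STATE play $\pi_t=\pi_t^J$ and receive $\ell_t$;
\STATE update the weights and trackers of each layer $j$, with reference $\pi_t^{j-1}$;
\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{Theoretical Bound Analysis}
We begin with the guarantee for mixing.

\begin{lemma}\label{lem:mix}
Suppose that a pool has at most $P$ members in each round. Then all weights are at most $2PT$. On every interval in the life of a member, the mixture has regret at most $\ln(2PT)$ against that member.
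\end{lemma}
\begin{proof}
By linearity of $e^{-\ell_t(\cdot)}$, the update preserves the total weight before rounding. New members and rounding add at most $2P$ per round, so the total never exceeds $2PT$. At the start of an interval, the member has weight at least $1$. During the interval, this weight is multiplied by at least the exponential of the regret.
\end{proof}

The \emph{gain} of an agent on an interval is the loss of the reference minus the loss of the agent. The statistic $C$ has two properties.
\begin{itemize}
\item[(W1)] Each win ends an interval of the agent's life with gain at least $c$, namely the rounds since $C$ was last zero. We call it a \emph{winning interval}. The winning intervals of one agent are disjoint.
\item[(W2)] If an agent is alive throughout an interval and gains at least $c+1$ on it, then it wins in some round of that interval. Indeed, $C$ starts nonnegative, and rounding loses at most $1$ in total.
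\end{itemize}

The next lemma is the key step. It does not promise that a good agent is retained. It promises that the tracker collects many disjoint wins, whichever agents supply them.

\begin{lemma}\label{lem:track}
A tracker has at most $3L$ live agents in each round.

Fix a reference sequence and disjoint intervals $I_1<\dots<I_m$. Suppose that some set of indices, called good, has probability at least $p$, and that an agent with a good index wins during each $I_a$ throughout which it is alive. Let $N$ be the largest number of pairwise disjoint winning intervals among all agents of the tracker. Then
\[
\Pr[N<m/48]\le e^{-pm/8}.
\]
\end{lemma}
\begin{proof}
At most two agents of each scale $q$ are on probation. The other live agents have counts in $[1,T]$, and each count is more than twice that of the next younger one. There are at most $L$ of these, which proves the first claim.

\emph{Step 1: assigning slots.} For each $a$, choose $q$ with $2^{q-1}<|I_a|\le2^q$. Assign to $I_a$ the last slot $(t,q)$ with $t\le\min I_a$. The probation of this slot contains $I_a$. Intervals with the same slot are longer than $2^{q-1}$ and begin within $2^q$ consecutive rounds. So each slot is assigned at most twice.

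\emph{Step 2: safe slots.} Generate the index of each slot as follows. Draw a good index, a fallback index, and a coin with heads probability $p$, all independently. Use the good index on heads and the fallback on tails. With suitable distributions for the two indices, this gives the correct law. Condition on all these indices, so that only the coins are random.

An agent's proposals and count depend only on its slot and index. Its removal depends, in addition, only on younger agents. By induction from the youngest slot, no agent is affected by an older one. We may therefore ask what would happen to the agent of a slot if its coin were heads and all other coins were unchanged. Call the slot \emph{safe} if this hypothetical agent would never be removed. Safety is determined by the coins of the younger slots.

\emph{Step 3: at most $12N$ intervals have unsafe slots.} Suppose that the slot $(t,q)$ of $I_a$ is unsafe. Let its hypothetical agent be removed after round $e$ with count $g$, and put $W=[t,e]$. The window $W$ contains the probation and hence $I_a$. Thus $g\ge1$.

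At most $g$ of the intervals $I_1,\dots,I_m$ lie inside $W$, because the hypothetical agent wins during each of them. So $W$ meets at most $g+2\le3g$ of these intervals. The removal is caused by a younger agent with at least $g/2$ wins. That agent belongs to the actual run, and its winning intervals are disjoint and lie in $W$.

Among all these windows, choose a minimal subfamily with the same union. Ordered by left endpoint, its odd members are pairwise disjoint, and so are its even members. On each of these two families, $\sum g/2\le N$. Every interval with an unsafe slot meets a chosen window. Hence there are at most $\sum3g\le12N$ such intervals.

\emph{Step 4: revealing the coins backwards.} Call a slot \emph{early} if it is assigned to some $I_a$ with $a\le\lceil m/2\rceil$. Suppose that $N<m/48$. By Step 3, fewer than $m/4$ intervals have unsafe slots. By Step 1, at least $m/8$ early slots are then safe. All their coins are tails. Otherwise, a good agent would survive from some $I_a$ with $a\le\lceil m/2\rceil$ to the end, which would give $N\ge m/2$.

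Reveal the coins from the youngest slot to the oldest. Whether a slot is safe is known before its coin is revealed. So the probability that there are $\lceil m/8\rceil$ safe early slots, and that the first $\lceil m/8\rceil$ of them all show tails, is at most $(1-p)^{m/8}\le e^{-pm/8}$.
\end{proof}

It follows that each layer removes a constant fraction of the remaining regret, until that regret is of order $H/(pS)$.

\begin{thm}\label{thm:main}
Fix an action $u$ and $\delta\in(0,1)$. Suppose that a random index is $\rho$-good for $u$ with probability at least $p>0$. With probability at least $1-\delta$, Algorithm~\ref{alg:main} satisfies
\[
\sum_{t=1}^T\big(\ell_t(\pi_t)-\ell_t(u)\big)\le H\Big(769+\frac{64\ln(J/\delta)}{pS}\Big).
\]
It keeps at most $3LSJ=O(S\log^2T)$ agents, and $O(\log(ST))$ bits per agent besides the agent's index and own state.
\end{thm}
\begin{proof}
The memory bound follows from Lemmas~\ref{lem:mix} and~\ref{lem:track}. For each agent we store its slot, its count, its weight and the integer $TC\le T^2$.

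Let $R_j$ be the regret of $(\pi_t^j)$ against $u$, so that $R_0\le T$. Condition on the random choices of the layers below $j$. The losses are oblivious, so the reference $(\pi_t^{j-1})$ is now a fixed sequence.

The pool of layer $j$ has at most $4LS$ members. By Lemma~\ref{lem:mix}, its mixture has regret at most $H$ against any member on any interval of that member's life. Suppose that one of its trackers has $N\ge0$ disjoint winning intervals. On each of them, the mixture beats the reference by at least $3H-H$, by (W1). On each of the at most $N+1$ gaps, it loses at most $H$ to the reference. Therefore
\begin{equation}\label{eq:gain}
R_j\le R_{j-1}-(N-1)H.
\end{equation}
In particular, $R_j\le R_{j-1}+H$ always holds.

Put $R^*=H\max\{768,\,64\ln(J/\delta)/(pS)\}$, and suppose that $R_{j-1}\ge R^*$. Scan the rounds, and close the current interval as soon as the regret of the reference against $u$ on it reaches $3H+\rho+1$. Each closed interval, and also the remainder, has regret less than $3H+\rho+2\le4H$. So the number $m$ of closed intervals satisfies
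\[
m\ge\frac{R_{j-1}}{4H}-1\ge\frac{R_{j-1}}{8H}.
\]
An agent with a $\rho$-good index gains at least $c+1$ on each closed interval throughout which it is alive. By (W2), Lemma~\ref{lem:track} applies.

The $S$ trackers are independent. Except with probability $e^{-pSm/8}\le\delta/J$, one of them has $N\ge m/48\ge R_{j-1}/(384H)$. Then \eqref{eq:gain} gives
\[
R_j\le R_{j-1}-\frac{R_{j-1}}{384}+H\le\Big(1-\frac1{768}\Big)R_{j-1}.
\]
By a union bound and induction, with probability at least $1-\delta$ we have
\[
R_j\le\max\{R^*+H,\ (1-1/768)^jT\}
\]
for all $j\le J$. For $j=J$, the second term is at most $1$.
\end{proof}

To learn real weights, we need agents with small regret on every interval. Restarts provide them.

\begin{lemma}\label{lem:interval}
Suppose that a deterministic learner, when started at the beginning of any interval, has regret at most $r\ge0$ against $u$ on that interval. Then $L$ copies of it yield an agent that is $\rho$-good for $u$, with $\rho=2L(r+\ln(2LT))$.
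\end{lemma}
\begin{proof}
For each $q<L$, keep one copy, and replace it with a fresh one at every round $t$ with $2^q\mid t-1$. The agent proposes the mixture of the copies. Every interval is a disjoint union of at most $2L$ dyadic intervals. On each of them, apply Lemma~\ref{lem:mix} to the copy of that scale.
\end{proof}

\section{Derived Algorithms}
We now choose the agents. The true loss in round $t$ is $f_t$. The regret against a comparator $\uu$, fixed together with the stream, is
\[
R_T=\sum_{t=1}^T\big(f_t(\w_t)-f_t(\uu)\big).
\]
Suppose that $f_t$ takes values in $[0,1]$ and is $\eta$-exp-concave, with $0<\eta\le1$. We then set $\ell_t=\eta f_t$ and play the mean $\w_t$ of $\pi_t$. Jensen's inequality gives
\begin{equation}\label{eq:jensen}
\eta f_t(\w_t)\le\ell_t(\pi_t).
\end{equation}
For example, the square loss $(\w^\top\x_t-y_t)^2/4$ qualifies with $\eta=1/2$ when $\|\w\|_1$, $\|\x_t\|_\infty$ and $|y_t|$ are at most $1$.

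\subsection{Finite-Class Algorithm}
Let $\U$ be a known set of $n$ weight vectors, for example one for each feature. An index is a uniformly random element of $\U$, and the agent always proposes that element.

\begin{thm}\label{thm:finite}
Let $f_1,\dots,f_T$ be oblivious $\eta$-exp-concave functions from the convex hull of $\U$ to $[0,1]$, with $\eta\le1$. There is an absolute constant $C_0$ such that, for every $M\ge M_0:=C_0\log^2T\log(nT)$, the algorithm can be run in $M$ bits with
\[
\E R_T=O\Big(\frac{\log T\log(nT)}{\eta}\Big(1+\frac{nM_0}{M}\Big)\Big)
\]
for every $\uu\in\U$.
\end{thm}
\begin{proof}
Apply Theorem~\ref{thm:main} with $p=1/n$, $\rho=0$, $\delta=1/T$ and $S=\min\{n,\lfloor M/M_0\rfloor\}$. Each agent takes $O(\log(nT))$ bits. The failure event contributes at most $1$ to the expected regret in mix loss. Finally, use \eqref{eq:jensen}.
\end{proof}
\textbf{Remark:} Taking $\U$ to be the vertices of a simplex gives prediction with expert advice. Section~\ref{sec:lower} shows that the factor $n/M$ is necessary.

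\subsection{Second-Order Algorithm}
Let $1\le k\le b\le d$. An index is now a uniformly random set of $b$ features. The agent applies Lemma~\ref{lem:interval} to Online Newton Step on the unit $\ell_1$ ball of these features. The default action is zero. Here and in Section~\ref{sec:diag}, we count memory in real numbers.

\begin{thm}\label{thm:second}
Let $f_1,\dots,f_T$ be oblivious, twice differentiable, $\eta$-exp-concave functions from the unit $\ell_1$ ball of $\R^d$ to $[0,1]$, with $\eta\le1$ and $\|\nabla f_t\|_\infty\le G$. The algorithm stores $O(Sb^2\log^3T)$ numbers, and each $\w_t$ has $O(Sb\log^2T)$ nonzero entries. For every $\uu$ with $\|\uu\|_1\le1$ and $\|\uu\|_0\le k$,
\[
\E R_T=\tO\bigg(b\Big(\frac1\eta+G\sqrt b\Big)\Big(1+\frac{\binom dk}{S\binom bk}\Big)\bigg).
\]
\end{thm}
\begin{proof}
Consider $\eta$-exp-concave losses on a convex set of Euclidean diameter $D$ in $\R^b$, with gradients of Euclidean norm at most $G_2$. Online Newton Step stores $O(b^2)$ numbers and has regret $O(b(1/\eta+G_2D)\log T)$ over any horizon up to $T$~\cite{hak}. Here $D=2$ and $G_2\le G\sqrt b$.

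By Lemma~\ref{lem:interval}, an index that contains the support of $\uu$ is $\rho$-good for the losses $\eta f_t$, with
\[
\rho=O\big(b(1+\eta G\sqrt b)\log^2T\big).
\]
Such an index is drawn with probability at least $\binom bk/\binom dk$. Apply Theorem~\ref{thm:main} with $\delta=1/T$, and then \eqref{eq:jensen}. There are $O(S\log^2T)$ agents, and each has $L$ copies on a common set of $b$ features.
\end{proof}
\textbf{Remark:} For $b=k$ and $S=1$, the state has $O(k^2\log^3T)$ numbers and the regret is polylogarithmic in $T$. Nothing is assumed about correlations between features.

\subsection{Diagonal Algorithm}\label{sec:diag}
The factor $\binom dk$ comes from guessing a whole support at once. For well-conditioned losses, we can search for the features separately.

Fix $\delta\in(0,1)$ and $0<\alpha\le\beta$. Put
\begin{gather*}
\kappa=\beta/\alpha,\qquad B=\lceil k^2/\delta\rceil,\\
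K=\lceil\kappa\ln(kT)\rceil,\qquad s=3LSJBK,\\
\mathcal W=\{\w\in[-1,1]^d:\ \|\w\|_0\le s,\ \|\w\|_1\le B\}.
\end{gather*}
We assume that each $f_t$ is differentiable and that, for some $G\ge\alpha$ and all $\w,\w'\in\mathcal W$,
\begin{equation}\label{eq:rsc}
\begin{gathered}
\frac\alpha2\|\w'-\w\|_2^2\le D_t(\w',\w)\le\frac\beta2\|\w'-\w\|_2^2,\\
\|\nabla f_t(\w)\|_\infty\le G,
\end{gathered}
\end{equation}
where $D_t(\w',\w)=f_t(\w')-f_t(\w)-\nabla f_t(\w)^\top(\w'-\w)$.

Hash the features into $B$ buckets with a universal hash function, and ignore empty buckets. A \emph{bucket learner} is a copy of Algorithm~\ref{alg:main}. Its actions are the vectors $z\e_i$ with $i$ in the bucket and $|z|\le1$, and its default action is zero. An index is a uniformly random feature $i$ of the bucket. The agent applies Lemma~\ref{lem:interval} to projected gradient descent on $z$. Algorithm~\ref{alg:diag} uses $K$ stages, each with its own independent bucket learners.

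\begin{algorithm}[htpb]
\caption{Diagonal Layered Tracking}\label{alg:diag}
\begin{algorithmic}
\STATE \textbf{INITIALIZATION:} $\lambda=1/\kappa$, $\eta=\alpha/(36G^2)$.
\FOR{$t=1,\dots,T$}
\STATE $\w_t^0=0$;
\FOR{$j=1,\dots,K$}
\STATE let $\vv_t^j$ be the sum of the means of the distributions played by the bucket learners of stage $j$;
\STATE $\w_t^j=(1-\lambda)\w_t^{j-1}+\lambda\vv_t^j$;
\ENDFOR
\STATE play $\w_t=\w_t^K$ and receive $f_t$;
\STATE give the bucket learners of each stage $j$ the loss $\eta(\phi_t^j+3G)$, where
\STATE \quad$\phi_t^j(\vv)=(\nabla f_t(\w_t^{j-1})-\alpha\w_t^{j-1})^\top\vv+\frac\alpha2\|\vv\|_2^2$;
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{thm}\label{thm:diag}
Let $f_1,\dots,f_T$ be oblivious and satisfy \eqref{eq:rsc}. Algorithm~\ref{alg:diag} stores $\tO(\kappa Sk^2/\delta)$ numbers and plays $s$-sparse vectors. For every $\uu\in[-1,1]^d$ with $\|\uu\|_0\le k$, with probability at least $1-\delta$,
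\[
R_T=\tO\Big(\frac{G^2}{\alpha}\Big(\frac{k^2}{\delta}+\frac dS\Big)\Big).
\]
\end{thm}
\begin{proof}
There are at most $s$ agents. Each has $L$ scalar learners on a single feature. This gives the memory bound and shows that every $\w_t^j$ lies in $\mathcal W$. Except with probability $\binom k2/B\le\delta/2$, each bucket contains at most one feature in the support of $\uu$. Fix such a hash function.

\emph{Step 1: the mean does at least as well as the mix loss.} Write $\phi=\phi_t^j$ and $\ell=\eta(\phi+3G)$. On $[-1,1]^d$ we have $\|\nabla\phi\|_\infty\le3G$. Since $\phi(0)=0$, the loss $\ell$ lies in $[0,1]$ on the actions.

Let $\vv$ and $\vv'$ be independent actions with law $\pi$ and mean $\bar\vv$. Put $V=\E\|\vv-\bar\vv\|_2^2$. The vector $\vv-\vv'$ has at most two nonzero entries, so
\begin{align*}
\mathrm{Var}\,\ell(\vv)&\le\tfrac12\,\eta^2(3G)^2\,\E\|\vv-\vv'\|_1^2\\
&\le18\eta^2G^2V=\eta\alpha V/2.
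\end{align*}
Also, $\E\ell(\vv)=\ell(\bar\vv)+\eta\alpha V/2$. Using $e^z\le1+z+z^2$ for $|z|\le1$, we obtain
\[
\ell(\pi)\ge\E\ell(\vv)-\mathrm{Var}\,\ell(\vv)\ge\ell(\bar\vv).
\]

\emph{Step 2: one stage.} Condition on the earlier stages. The losses of stage $j$ are then fixed. On one feature, $\phi_t^j$ is $\alpha$-strongly convex with derivative at most $3G$ in absolute value. Gradient descent with step $1/(\alpha i)$ in its $i$th round therefore has regret at most $9G^2(1+\ln T)/(2\alpha)$~\cite{hak}. After scaling by $\eta$, Lemma~\ref{lem:interval} gives $\rho=O(\log^2T)$.

Consider a bucket with $d'$ features. The restriction of $\uu$ to it is an action, and an index is $\rho$-good for this action with probability at least $1/d'$. Apply Theorem~\ref{thm:main} with failure probability $\delta/(2KB)$, and then Step 1. The function $\phi_t^j$ is additive over buckets, and the bucket sizes sum to $d$. So, except with probability $\delta/2$, every stage satisfies
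\begin{equation}\label{eq:stage}
\sum_t\big(\phi_t^j(\vv_t^j)-\phi_t^j(\uu)\big)\le Q,
\end{equation}
where $0\le Q=\tO\big((G^2/\alpha)(B+d/S)\big)$.

\emph{Step 3: combining the stages.} Put $\w=\w_t^{j-1}$ and
\[
\psi_t(\vv)=\nabla f_t(\w)^\top(\vv-\w)+\frac\alpha2\|\vv-\w\|_2^2 .
\]
This function differs from $\phi_t^j$ by a constant. Since $\beta\lambda^2=\alpha\lambda$, assumption \eqref{eq:rsc} gives
\begin{align*}
f_t(\w_t^j)&\le f_t(\w)+\lambda\psi_t(\vv_t^j),\\
\psi_t(\uu)&\le f_t(\uu)-f_t(\w).
\end{align*}
Let $R^j$ be the regret of $(\w_t^j)$. Summing over $t$ and using \eqref{eq:stage}, we get
\[
R^j\le(1-\lambda)R^{j-1}+\lambda Q.
\]
By \eqref{eq:rsc}, $R^0\le GkT$. Hence $R^K\le e^{-\lambda K}GkT+Q\le G+Q$. Finally, $G\le G^2/\alpha$.
\end{proof}

The loss of a single example is not strongly convex, but the loss of a block of examples can be.

\begin{cor}
Consider an oblivious stream with $\|\x_t\|_\infty\le1$ and arbitrary labels $|y_t|\le1$, divided into at least two blocks of $\tau$ examples. Take $S=1$ and $\delta=1/100$, so that $s=\tO(\kappa k^2)$. Suppose that, in every block and for all $2s$-sparse $\vv$,
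\[
\alpha\|\vv\|_2^2\le\frac1\tau\sum_t(\vv^\top\x_t)^2\le\beta\|\vv\|_2^2 .
\]
Then $\tO(\kappa k^2)$ stored numbers suffice for square-loss regret $\tO(\tau k^4(d+k^2)/\alpha)$ against any fixed $k$-sparse $\uu\in[-1,1]^d$, with probability at least $0.99$.
\end{cor}
\begin{proof}
Treat each block as one round with loss $\frac1{2\tau}\sum_t(\w^\top\x_t-y_t)^2$. Then \eqref{eq:rsc} holds with $G=B+1$, and $\alpha\le1\le G$. Each stage needs its gradient only on the features that it holds. These features are fixed during the block, so their gradient entries can be accumulated one example at a time. Apply Theorem~\ref{thm:diag} and multiply by $2\tau$.
\end{proof}

\subsection{Cost-Sensitive Algorithm}
The framework also helps when the loss has no curvature, as with a weighted count of classification errors. Use the agents of Theorem~\ref{thm:finite} with $\ell_t=-\ln(1-\eta f_t)$, where $\eta\le1/2$, and play a random element drawn from $\pi_t$.

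\begin{thm}\label{thm:cost}
Let $|\U|=n$, and let $f_1,\dots,f_T:\U\to[0,1]$ be arbitrary oblivious losses. Suppose that a bound $F>0$ on the total loss of the best $\uu\in\U$ is known. For $M\ge M_0$, the algorithm can be run in $M$ bits with
\[
\E R_T=\tO\Big(\sqrt{F(1+n/M)}+1+n/M\Big).
\]
\end{thm}
\begin{proof}
We have $\ell_t\in[0,1]$. As in Theorem~\ref{thm:finite}, the expected regret in mix loss is at most some $\Gamma=\tO(1+n/M)$ that does not depend on $\eta$. For $0\le z\le1/2$, we have $z\le-\ln(1-z)\le z+z^2$. Hence
\[
\eta\,\E_{a\sim\pi_t}f_t(a)\le\ell_t(\pi_t),\qquad \ell_t(\uu)\le\eta(1+\eta)f_t(\uu).
\]
It follows that $\E R_T\le\eta F+\Gamma/\eta$. Take $\eta=\min\{1/2,\sqrt{\Gamma/F}\}$.
\end{proof}
\textbf{Remark:} Suppose that the class sizes $T_+\le T_-$ are known. Charge $1$ for a missed positive and $T_+/T_-$ for a false alarm. The total cost is $2T_+$ times the balanced error, so we may take $F=2T_+$. For $T_+\ge1+n/M$, the expected excess balanced error is $\tO(\sqrt{(1+n/M)/T_+})$. The size of the majority class enters only through logarithms.

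\section{Lower Bound}\label{sec:lower}
We now show that Theorem~\ref{thm:finite} is optimal up to logarithmic factors. The hard class has $n=d$ vectors, each with one nonzero weight. The learner may use unlimited computation, and it may see $\x_t$ before predicting. The information argument is that of Shamir~\cite{shamir}.

\begin{thm}\label{thm:lower}
Let $d\ge4$, $M\ge1$ and $\U=\{\e_1/2,\dots,\e_d/2\}$. For every randomized learner with $M$ bits of memory, there is an oblivious stream with $\|\x_t\|_\infty\le1$ and $|y_t|\le1$ on which the expected regret against the best element of $\U$, under the loss $(\hat y-y)^2$, is at least
\[
\tfrac1{12}\min\{T,\lfloor d/M\rfloor\}.
\]
\end{thm}
\begin{proof}
We use a random stream, so it suffices to treat deterministic learners. Put $T_0=\min\{T,\lfloor d/M\rfloor\}$. After round $T_0$, all examples and labels are zero, and the regret cannot decrease.

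Under $P_0$, the first $T_0$ examples are independent and uniform on $\{\pm1\}^d\times\{\pm1\}$. Under $P_j$, each has density $1+\xi_j/2$ with respect to $P_0$, where $\xi_j=x_jy$. The stream is drawn from $P_{j^*}$ with $j^*$ uniform.

Let $Z_t$ be the state after round $t$. For that round, put $\mu_j=\E_0[\xi_j\mid Z_{t-1},Z_t]$. Given $Z_{t-1}$, the likelihood ratio of $Z_t$ under $P_j$ and $P_0$ is $1+\mu_j/2$. We have $\E_0\mu_j=0$, and $-\ln(1+z)\le-z+z^2$ for $|z|\le1/2$. So round $t$ adds at most $\E_0\mu_j^2/4$ to $\mathrm{KL}(P_0\|P_j)$ for the sequence of states.

The signs $\xi_j$ are independent under $P_0$. By Pinsker's inequality,
\[
\sum_j\E_0\mu_j^2\le2\sum_jI_0(\xi_j;Z_t\mid Z_{t-1})\le2M\ln2,
\]
where $I_0$ is mutual information under $P_0$. Over $T_0$ rounds, the divergence is therefore at most $(\ln2)/2$ on average over $j$. By Pinsker's inequality again, any guess of $j^*$ from a state is correct with probability at most
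\[
1/d+\sqrt{\ln2}/2\le2/3.
\]

Let $(\gamma_j)$ be the posterior law of $j^*$ given $Z_{t-1}$. Then $\E\sum_j\gamma_j^2\le\E\max_j\gamma_j\le2/3$. The vector $\x_t$ is uniform and independent of $(j^*,Z_{t-1})$. Put $a^2=\E\hat y_t^2$ with $a\ge0$. The inequalities of Bessel and Cauchy--Schwarz give $\E[\hat y_tx_{t,j^*}]\le a\sqrt{2/3}$. Hence
\[
\E(\hat y_t-y_t)^2=1+a^2-\E[\hat y_tx_{t,j^*}]\ge5/6.
\]
The comparator $\e_{j^*}/2$ has expected loss $3/4$. So each of the first $T_0$ rounds contributes at least $1/12$ to the expected regret.
\end{proof}

\section{Conclusions and Future Work}
On oblivious streams, a small memory does not force $\sqrt T$ regret for curved losses. For $n$ predictors, the price of $M$ bits is an additive regret of order $n/M$, up to logarithmic factors, and this price is unavoidable in the worst case. The same framework learns sparse weight vectors from a state of size polynomial in the sparsity and polylogarithmic in the horizon.

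Our lower bound matches only the result for finite classes. We have not shown that the factor $\binom dk$ in Theorem~\ref{thm:second} is necessary for linear prediction with arbitrary features. It is also open whether the dependence on $k$ and $\kappa$ in Theorem~\ref{thm:diag} can be reduced. All our upper bounds assume a known horizon and an oblivious stream. We have not optimized the constants or tested the algorithms on data.

\end{document}
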